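\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Ec}{\mathsf{E}}
\newcommand{\Pc}{\mathsf{P}}
\newcommand{\II}[1]{\mathbb{I}\{#1\}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\mw}{\overline{\mathbf{w}}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\fK}{\mathfrak{K}}

\title{Budgeted Online Influence Maximization:\\ Paying for Nodes Instead of Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

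\begin{document}
\maketitle

\begin{abstract}
We study budgeted online influence maximization under the independent cascade model with edge level semi-bandit feedback. The known regret bounds pay for each edge of the network. We give an efficient algorithm whose leading regret terms pay only for each node. With $n$ nodes, edge set $E$, budget $B$, gap $\Delta$ and a fixed cost of order one, the leading logarithmic term drops from $\cO(n^2|E|\log|E|\log B/\Delta)$ to $\cO(n^3\log B/\Delta)$. The same algorithm has a gap free regret of $\tO(n^{3/2}\sqrt{B}+n|E|)$. Both results also cover $B$ rounds under a cardinality constraint, where recent general reductions give $\tO(n\sqrt{|E|B})$. Our bounds hold for every approximation factor of the offline oracle. For an exact oracle, the two leading terms are optimal in the worst case, the first up to a constant and the second up to logarithms.
\end{abstract}

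\section{Introduction}

An advertiser on a social network pays a few users, the \emph{seeds}, and hopes that word of mouth does the rest. \emph{Influence maximization} (IM, \citealp{kempe}) asks which seeds give the largest \emph{spread}, that is, the largest expected number of users reached. When the probabilities with which users influence one another are unknown, they must be learned from the campaigns themselves. This bandit problem is \emph{online influence maximization} (OIM). \citet{perrault} introduced its \emph{budgeted} version, where seeds have different, unknown prices and one budget has to cover all the campaigns.

A network with $n$ users and edge set $E$ has $|E|$ unknown probabilities, and $|E|$ can be of order $n^2$. The sharpest bound of \citet[Theorem~4]{perrault} is
\begin{equation}\label{eq:old}
\cO\left(\log B\left(\sum_{i\in V}\frac{\lambda^\star n+n^2d_i\log^2|E|}{\Delta_{i,\min}}+\lambda^\star n^2|E|\right)\right),
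\end{equation}
where $B$ is the budget, $\lambda^\star$ the best spread per unit of cost, $d_i$ the out-degree of $i$, and $\Delta_{i,\min}$ a gap. The factor $d_i$ says that each edge is paid for separately. Moreover, the policy behind \eqref{eq:old} comes without a guarantee of efficiency. We show that the whole factor $d_i\log^2|E|$ can be removed, with an efficient policy.

\subsection{Related work on IM}
Under the independent cascade (IC) model, the spread is monotone and submodular. With Monte Carlo evaluations, \textsc{greedy} therefore reaches a factor $1-1/e-\varepsilon$ under a cardinality constraint \citep{nemhauser,kempe}. \citet{perrault} obtain the same factor for the ratio of spread to cost. \citet{sadeh} use variance bounds to reduce the number of simulations that IM requires. Their samples are independent copies of the whole network, while in OIM the number of samples differs between nodes and depends on the data.

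\subsection{Related work on OIM}
The usual analysis of OIM treats edges as the arms of a combinatorial bandit and bounds the error on the spread by a weighted sum of edge errors \citep{wen,wangchen}. \citet{liu} reduce $\log^2|E|$ to $\log|E|$ in the analysis of the inefficient policy above, and give variance aware bounds for acyclic graphs. \citet{perraultts} analyzes Thompson sampling, again with one arm per edge. Model independent methods optimize a surrogate of the spread \citep{vaswani}, or address the $(1-1/e)$-regret under a cardinality constraint \citep{nikolaou}.

Recently, \citet{hu} and \citet{harada} obtained a regret of $\tO(\sqrt{dT})$ over $T$ rounds for monotone problems with $d$ independent real variables and rewards in $[0,1]$. Taking the edges as variables gives $\tO(n\sqrt{|E|T})$ for OIM with a cardinality constraint. Both papers show that their rate is optimal for the general class. Any further progress must therefore use the structure of reachability.

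\subsection{Our contributions}
We design a submodular exploration bonus in which degrees appear only at the second order. For the resulting policy, we prove a logarithmic bound (Theorem~\ref{thm:log}) and a gap free bound (Theorem~\ref{thm:free}) whose leading terms do not depend on $|E|$. Theorem~\ref{thm:lower} gives matching lower bounds for an exact oracle. Table~\ref{tab} compares the rates. The main new tool is Proposition~\ref{prop:uniform}. It controls the estimation error of all $2^n$ seed sets at once, and loses only logarithmic factors at the first order.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
& Leading coefficient of $\log T$ & Gap free, up to logarithms\\
\midrule
\citet{wangchen} & $n^2|E|^2/\Delta$ & $n|E|\sqrt T$\\
\citet{perrault}, Theorem 2 & $n^3|E|\log^2 n/\Delta$ & \\
\citet{perrault}, Theorem 4 & $n^2|E|\log^2|E|/\Delta$ & \\
\citet{liu} & $n^2|E|\log|E|/\Delta$ & \\
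\citet{hu} & & $n\sqrt{|E|T}$\\
\citet{harada} & & $n\sqrt{|E|T}$\\
\midrule
Theorems~\ref{thm:log} and~\ref{thm:free} & $n^3/\Delta$ & $n^{3/2}\sqrt T+n|E|$\\
Lower bound (exact oracle) & $n^3/\Delta$ & $n^{3/2}\sqrt T$\\
\bottomrule
\end{tabular}
\caption{Worst case regret over $T$ rounds under a cardinality constraint, with smallest gap $\Delta$.}
\label{tab}
\end{table}

\section{Problem definition}

We follow the model of \citet{perrault}. The agent knows a directed graph $(V,E)$ without self-loops, with $n\triangleq|V|\geq2$. Let $V_+\triangleq\{i\in V: d_i\geq1\}$. For $\bW\in\{0,1\}^E$, an edge $e$ is \emph{open} if $W_e=1$. The \emph{influenced set} $I(S;\bW)$ consists of the nodes reachable from $S\subset V$ along open edges, including $S$ itself. For a cost vector $\bc$ on $V\cup\{0\}$, we write $c(S)\triangleq c_0+\sum_{i\in S}c_i$, where $c_0$ is the fixed cost of a round. The symbols $\cO$ and $\lesssim$ hide only absolute constants in our results, and $\tO$ also hides logarithms.

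\subsection{Budgeted online influence maximization}
Let $\cS\subset 2^V$ be the family of allowed seed sets. It contains $\emptyset$ and at least one other set. At round $t$, the agent picks $S_t\in\cS$. A pair $(\bW_t,\bC_t)\in\{0,1\}^E\times[0,1]^{V\cup\{0\}}$ is then drawn from a fixed law, independently of the past, and the agent pays $C_t(S_t)$. Let $\tau$ be the first round at which the total payment exceeds $B>0$. The value of a policy $\pi$ is
\[F_B(\pi)\triangleq\E\Big[\sum_{t<\tau}|I(S_t;\bW_t)|\Big].\]
The budgeted problem is the case $\cS=2^V$. The \emph{non-budgeted} problem with $m$ seeds and $B$ rounds is the case $\cS=\{S:|S|\leq m\}$, with $C_0=1$ and $C_i=0$ for $i\in V$.

\subsection{Performance metric}
Let $F_B^\star\triangleq\sup_\pi F_B(\pi)$. For $\alpha\in(0,1]$, the approximation regret is
\[R_B^\alpha(\pi)\triangleq\alpha F^\star_B-F_B(\pi).\]
The regret in \eqref{eq:old} corresponds to $\alpha=1-1/e-\varepsilon$. Let $\sigma(S)\triangleq\E|I(S;\bW_1)|$ and $\bc^\star\triangleq\E\bC_1$, and assume $c_0^\star>0$. Define
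\[\lambda^\star\triangleq\max_{S\in\cS}\frac{\sigma(S)}{c^\star(S)},\qquad \Delta(S)\triangleq\alpha\lambda^\star c^\star(S)-\sigma(S),\qquad T\triangleq\frac{B+1}{c_0^\star},\]
and let $S^\star$ attain $\lambda^\star$. Note that $1/2\leq\lambda^\star\leq n/c_0^\star$. We use the following variant of Proposition~1 of \citet{perrault}.

\begin{fact}[From regret to gaps]\label{fact:gaps}
We have $\lambda^\star B-n\leq F_B^\star\leq\lambda^\star(B+n+1)$. Every policy satisfies $\E\tau\leq T$ and
\[R^\alpha_B(\pi)\leq\E\Big[\sum_{t\leq\tau}\Delta(S_t)\Big]+\lambda^\star(n+1)+n.\]
\end{fact}
Indeed, the event $\{t\leq\tau\}$ is known before round $t$. Conditioning on the past gives $c_0^\star\E\tau\leq B+1$, $\E\sum_{t\leq\tau}c^\star(S_t)\in[B,B+n+1]$ and $\E\sum_{t\leq\tau}\sigma(S_t)\in[F_B(\pi),F_B(\pi)+n]$. These imply all the claims.

\section{Algorithm for IC with edge level feedback}

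\subsection{Setting}
In the IC model with weights $\bw\in[0,1]^E$, each edge $e$ is open with probability $w_e$, independently of the others. We write $p_i(S;\bw)$ for the probability that $i\in I(S;\bW)$, and $\sigma(S;\bw)\triangleq\sum_ip_i(S;\bw)$. From now on, $\bW_t$ follows this model with unknown weights $\bw^\star$. The costs may depend on each other and on $\bW_t$. After round $t$, the agent sees the state of every edge leaving $I_t\triangleq I(S_t;\bW_t)$, and the costs $C_{i,t}$ for $i\in S_t\cup\{0\}$.

\subsection{Algorithm design}
Fix a round $t$ and let $L=L_t\triangleq5\log(nt)$. We usually omit the index $t$.

Suppose that $i\in V_+$ has been influenced in $k\geq1$ earlier rounds. Let $N_i$ be the largest power of two with $N_i\leq k$. Let $\overline w_{ij}$ be the mean of the first $N_i$ observations of the edge $ij$, and let $u_i\triangleq1/N_i$. If $k=0$, we set $\overline w_{ij}\triangleq0$ and $u_i\triangleq1$. If $d_i=0$, we set $u_i\triangleq0$. Let $b_i\triangleq(3d_i+2L)u_i$. For $A\subset V$, write $u(A)\triangleq\sum_{i\in A}u_i$ and $b(A)\triangleq\sum_{i\in A}b_i$, and define (with $\max\emptyset=0$)
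\[z_y(A)\triangleq y\max_{i\in A}u_i+u(A)\log n,\qquad g(A)\triangleq\frac12\wedge\Big(\sqrt{z_L(A)}+b(A)\Big).\]
Let $G(S;\bw)$ be the expectation of $g(I(S;\bW))$ under the weights $\bw$. Our optimistic spread is
\[U_t(S)\triangleq\sigma(S;\mw)+325\,n\,G(S;\mw).\]
It satisfies $U_t(\emptyset)=0$, and $1\leq U_t(S)\leq164n$ for $S\neq\emptyset$.

Like $\mathrm{Bonus}_4$ of \citet{perrault}, the bonus is an average over a simulated cascade. There are two main differences. First, no degree appears under the square root. Second, $\log t$ multiplies there only the largest $u_i$, not their sum. A dependence on the least observed arm was used by \citet{liu} for independent arms without triggering.

For $i\in V\cup\{0\}$, let $M_i$ be the number of earlier observations of the cost of $i$, and let $\overline c_i$ be their mean. We use the lower confidence bound
\[c_{i,t}\triangleq\Big(0\vee\big(\sqrt{\overline c_i}-\sqrt{L/M_i}\big)\Big)^2,\qquad\text{with }c_{i,t}\triangleq0\text{ if }M_i=0.\]
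When $c_{0,t}>0$, an \emph{$\alpha$-oracle} returns, with probability at least $1-t^{-2}$, a set in $\cS$ that maximizes $U_t(S)/c_t(S)$ within a factor $\alpha$.

\begin{algorithm}[h]
\caption{\textsc{boim-node}}\label{algo}
\begin{algorithmic}
\FOR{$t=1,2,\dots$, until the budget is exceeded}
\STATE Compute $\mw$, $(u_i)_{i\in V}$ and $\bc_t$.
\STATE If $c_{0,t}=0$, let $S_t\leftarrow\emptyset$. Otherwise, let $S_t$ be the output of the $\alpha$-oracle.
\STATE Play $S_t$, pay $C_t(S_t)$, and record the feedback.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Greedy as an oracle}
\begin{fact}[\citealp{perrault}, Proposition 2]\label{fact:greedy}
Let $f$ be nonnegative, nondecreasing and submodular, and let all costs be positive. Add nodes one at a time by largest marginal gain per unit of cost, and return the prefix with the best ratio $f(S)/c(S)$. This ratio is within a factor $1-1/e$ of the maximum over $2^V$.
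\end{fact}

The function $g$ is nondecreasing and submodular, since sums and nondecreasing concave transformations preserve this class. As $I(S;\bW)=\bigcup_{i\in S}I(\{i\};\bW)$, the same is true of
\[S\mapsto|I(S;\bW)|+325\,n\,g(I(S;\bW))\in[0,164n].\]
Average this function over $\cO(n^2(n+\log t)/\varepsilon^2)$ draws of $\bW$ with weights $\mw$. By Hoeffding's inequality and a union bound, with probability at least $1-t^{-2}$ the average is within a factor $1\pm\varepsilon/4$ of $U_t(S)$ for every $S$. Adding $\varepsilon c_{0,t}/(4n)$ to each seed cost makes all costs positive, and changes $c_t(S)$ by a factor at most $1+\varepsilon/4$. Fact~\ref{fact:greedy} thus gives a $(1-1/e-\varepsilon)$-oracle for $\cS=2^V$. Standard \textsc{greedy} does the same in the non-budgeted setting. Each round takes time polynomial in $n$, $1/\varepsilon$ and $\log t$, which is the efficiency requirement of \citet{perrault}.

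\subsection{Regret bounds for Algorithm~\ref{algo}}
For $i\in V$, let
\[\Delta_{i,\min}\triangleq\min\{\Delta(S):S\in\cS,\ p_i(S;\bw^\star)>0,\ \Delta(S)>0\},\qquad\min\emptyset\triangleq\infty.\]

\begin{theorem}\label{thm:log}
Let $\alpha\in(0,1]$, and let $\pi$ be Algorithm~\ref{algo} with an $\alpha$-oracle. For every $B>0$,
\[R_B^\alpha(\pi)=\cO\left((\log T+n\log n)\left(\sum_{i\in V}\frac{\lambda^\star n+n^2(1\wedge d_i)}{\Delta_{i,\min}}+\lambda^\star n+n|V_+|\log n\right)\right).\]
\end{theorem}

Appendix~\ref{app:log} contains the proof. Since $\log T\sim\log B$ as $B\to\infty$, we can compare the coefficient of $\log B$ with the one in \eqref{eq:old}. The factor $d_i\log^2|E|$ becomes $1\wedge d_i$, and the gap independent part decreases as well. In the non-budgeted setting we have $\lambda^\star\leq n$ and $T=B+1$, so that
\[\limsup_{B\to\infty}\frac{R_B^\alpha(\pi)}{\log B}=\cO\left(\sum_{i\in V}\frac{n^2}{\Delta_{i,\min}}+n^2\log n\right).\]

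The term $n\log n$ next to $\log T$ comes from union bounds over sets of nodes. It is harmless for a fixed instance and a large budget, but it would spoil a gap free bound. The next result avoids it.

\begin{theorem}\label{thm:free}
Let $\pi$ be as in Theorem~\ref{thm:log}, and let $\ell\triangleq\log(nT)$. For all $B>0$ and $x\geq0$,
\[R_B^\alpha(\pi)=\cO\left(xT+\ell^4\sum_{i\in V}\frac{\lambda^\star n+n^2}{x\vee\Delta_{i,\min}}+n|E|\ell^2+\lambda^\star n\ell\right).\]
In particular,
\[R_B^\alpha(\pi)=\cO\left(n\ell^2\sqrt{(n+\lambda^\star)T}+n|E|\ell^2+\lambda^\star n\ell\right).\]
\end{theorem}

We prove it in Appendix~\ref{app:free}. The non-budgeted version is $\tO(n^{3/2}\sqrt T+n|E|)$. Up to logarithms, it improves on $n\sqrt{|E|T}$ by the factor $\sqrt{|E|/n}\wedge\sqrt{T/|E|}$. For $T\leq|E|$, the earlier rate is itself no better than the trivial bound $nT$.

\begin{remark}
If the costs are known, one can take $\bc_t=\bc^\star$. The same proofs then remove all the terms containing $\lambda^\star$, except for an additive $\cO(\lambda^\star n)$.
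\end{remark}

\section{More refined confidence bounds for the spread}\label{sec:conf}

This section states the four propositions behind Theorems~\ref{thm:log} and~\ref{thm:free}. Their proofs are in Appendices~\ref{app:var} to~\ref{app:uniform}.

\subsection{Exploring a cascade}
Fix a seed set $S$, weights $\bw$, and a nondecreasing function $f:2^V\to[0,1]$. We explore $I=I(S;\bW)$ as follows. Among the nodes known to be influenced and not yet selected, \emph{select} the one with the smallest index. Reveal its outgoing edges one at a time in a fixed order, and repeat. We write $\Ec$ and $\Pc$ for expectation and probability over this cascade.

Just before an edge $e$ is revealed, let $D_e\in[0,1]$ be the conditional mean of $f(I)$ with $e$ forced open, minus the conditional mean with $e$ forced closed. Set $D_e=0$ if $e$ is never revealed. Define
\[v_e\triangleq w_e(1-w_e),\qquad q(A)\triangleq\sum_{ij\in E,\ i\in A}v_{ij}D_{ij}^2.\]
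A random set $A\subset I$ is \emph{predictable} if the membership of each node is determined when that node is selected, before its edges are revealed.

\begin{proposition}[Variance along a cascade]\label{prop:var}
(a) If $A$ is predictable, then $\Ec q(A)\leq\Pc(A\neq\emptyset)$.

(b) Let $\partial_{ij}$ be the derivative of $\Ec f(I)$ with respect to $w_{ij}$. Then $\partial_{ij}=\Ec D_{ij}\in[0,p_i(S;\bw)]$, and for every fixed nonempty $A\subset V$,
\[\sum_{ij\in E,\ i\in A}v_{ij}\partial_{ij}^2\leq\max_{i\in A}p_i(S;\bw).\]
\end{proposition}

Part (a) is the law of total variance, as used by \citet{azar} and \citet{harada}. Part (b) is a form of the decision tree inequalities of \citet{odonnell} and \citet{schramm}.

\subsection{A second order expansion}
Unless stated otherwise, we now take $\bw=\bw^\star$ and $f(I)=|I|/n$. The explored cascade is independent of the agent's data, and $\Ec$ keeps these data fixed.

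Attach to each edge $e$ an infinite sequence of independent Bernoulli$(w^\star_e)$ variables, independently across edges. Use its $k$-th term the $k$-th time the agent observes $e$. This preserves the law of the interaction, because an exploration decides to reveal an edge before seeing its state. In each round, the unobserved edges and the costs are then drawn from their conditional law. We also let the interaction continue after $\tau$.

Let $\overline w_e^{\,N}$ be the mean of the first $N$ terms of the sequence. Put $\delta_e^N\triangleq\overline w_e^{\,N}-w_e^\star$ and $\delta_e\triangleq\overline w_e-w^\star_e$. With $\kl$ the Bernoulli relative entropy, define the event
\[\fK_t\triangleq\Big\{\forall i\in V_+,\ \forall N\leq t,\quad N\sum_{j:\,ij\in E}\kl(\overline w_{ij}^{\,N},w_{ij}^\star)\leq3d_i+2L\Big\}.\]

The \emph{truncated} exploration halts as soon as the sum of the $b_i$ over the selected nodes exceeds $1/2$. The edges of the last selected node are then not revealed. Let $I^\circ$ be the set of nodes selected before that one, with $I^\circ=I$ if there is no such halt. The first order error carried by a set $A\subset I$ is
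\[X(A)\triangleq\sum_{ij\in E,\ i\in A}D_{ij}\delta_{ij}.\]

\begin{proposition}[Expansion of the spread]\label{prop:exp}
We have $\Prb(\neg\fK_t)\leq nte^{-L}$. Under $\fK_t$, for all $S\subset V$,
\begin{gather*}
G(S;\bw^\star)/5\leq G(S;\mw)\leq5\,G(S;\bw^\star),\\
\big|\sigma(S;\mw)-\sigma(S;\bw^\star)-n\,\Ec X(I^\circ)\big|\leq15\,n\,G(S;\bw^\star).
\end{gather*}
\end{proposition}

The proof compares two explorations in Hellinger distance, in the spirit of \citet{foster} and \citet{hu}. Bounding the whole error by this distance would put the degrees back under a square root, so we use it only for the remainder.

\subsection{The first order term}
The next bound concerns a single seed set, which is all that optimism requires.

\begin{proposition}[One seed set]\label{prop:one}
Fix $S\subset V$ and $y\geq1$. Outside an event of probability at most $4n^2t^2e^{-y}$, $\fK_t$ implies
\[|\Ec X(I^\circ)|\leq25\,\Ec\Big[1\wedge\sqrt{z_y(I)}\Big].\]
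\end{proposition}

The set $S_t$ depends on the data, and a union bound over seed sets would force $y\gtrsim n$. Here we use reachability. Take a group $A$ of nodes, freeze the edges whose tail is outside $A$, and fix a target node. Either $S$ already reaches the target, or $S$ matters only through the nodes at which it \emph{enters} $A$. We can thus take the union bound over entry sets. Their expected size is at most $\sum_{i\in A}p_i(S;\bw^\star)$, which is the expected number of observations that playing $S$ yields in $A$.

\begin{proposition}[All seed sets]\label{prop:uniform}
Outside an event of probability at most $2n^2t^2e^{-L}$, $\fK_t$ implies that for all $S\subset V$,
\[\Ec X(I^\circ)\leq20\sqrt{L^3\,\Ec u(I)}+21\,\Ec b(I)+2\,G(S;\bw^\star).\]
\end{proposition}

Both proofs handle adaptive sampling by a union bound over counters rounded to powers of two. \citet{zhang} use a related device in reinforcement learning.

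\section{Lower bounds}

The leading terms above are already forced by a multi-armed bandit embedded in the network. The argument, in Appendix~\ref{app:lower}, adapts the classical ones of \citet{lai} and \citet{auer}.

\begin{theorem}\label{thm:lower}
Let $n\geq12$, let $\cS=2^V$, and let all costs be equal to $1$. There is a graph with $n$ nodes and at most $2n$ edges on which the following hold.

(a) For every $B\geq n$ and every policy $\pi$, some weights give $R^1_B(\pi)\geq n^{3/2}\sqrt B/600-n$.

(b) For every $\Delta\in(0,n/128]$, there are weights with $\min_i\Delta_{i,\min}=\Delta$ (for $\alpha=1$) under which
\[\liminf_{B\to\infty}\frac{R_B^1(\pi)}{\log B}\geq\frac{n^3}{2048\,\Delta}\]
for every policy $\pi$ whose regret $R^1_B(\pi)$ is $o(B^a)$ for all weights and all $a>0$.
\end{theorem}

Here $\lambda^\star\leq n$ and $T=B+1$. Adding edges of weight zero extends the result to any larger $|E|$. Hence, for $\alpha=1$, the coefficient of $\log B$ in Theorem~\ref{thm:log} is tight up to a constant on these instances when $\Delta\leq n/\log n$. Theorem~\ref{thm:free} is tight up to logarithms when $B\geq n\vee|E|^2/n$. Theorem~\ref{thm:lower} applies in particular to policies that play only singletons, so it covers the non-budgeted problem with $m=1$.

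\begin{remark}\label{rem:alpha}
No such lower bound can hold for $\alpha=1-1/e-\varepsilon$ with $\varepsilon$ fixed. Indeed, run Algorithm~\ref{algo} with an efficient $(\alpha+\varepsilon/2)$-oracle. Then $R_B^\alpha=R_B^{\alpha+\varepsilon/2}-\varepsilon F_B^\star/2$, which tends to $-\infty$ by Theorem~\ref{thm:free} and Fact~\ref{fact:gaps}. Our upper bounds make no use of this slack, and their constants do not depend on $\alpha$.
\end{remark}

\section{Discussion and future work}

We showed that the leading terms of the regret of OIM, with or without a budget, are governed by the number of nodes. Several questions remain. We do not know whether the additive term $n|E|$ in Theorem~\ref{thm:free} is necessary, so the minimax rate stays open for $T<|E|^2/n$. Our lower bounds are worst case statements with equal costs. They do not settle the dependence on $\lambda^\star$ when $c_0^\star$ is small, nor the dependence on $m$. Finally, the constant in the bonus is conservative, and we have not evaluated Algorithm~\ref{algo} experimentally.

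\appendix

\section{Proof of Proposition~\ref{prop:var}}\label{app:var}
\begin{proof}
(a) The conditional mean of $f(I)$ along the exploration is a martingale with values in $[0,1]$. Its increment at the edge $e$ is $D_e(W_e-w_e)$, with conditional variance $v_eD_e^2$. The first selection of a node of $A$ is a stopping time. Given the past at that time, the expected sum of all later conditional variances is the conditional variance of $f(I)$, which is at most $1$. This sum is at least $q(A)$, and $q(\emptyset)=0$.

(b) Since $\Ec f(I)$ is affine in $w_{ij}$, $\partial_{ij}$ is the expected change of $f(I)$ when $ij$ is switched from closed to open. The exploration does not depend on $W_{ij}$ until $ij$ is revealed, and the change is zero if $ij$ is never revealed. Hence $\partial_{ij}=\Ec D_{ij}$. As $0\leq D_{ij}\leq\II{i\in I}$, we get $0\leq\partial_{ij}\leq p_i(S;\bw)$. Cauchy--Schwarz also gives $\partial_{ij}^2\leq p_i(S;\bw)\,\Ec D_{ij}^2$. Multiply by $v_{ij}$, sum, and apply (a) to $A\cap I$.
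\end{proof}

\section{Proof of Proposition~\ref{prop:exp}}\label{app:exp}

\subsection{Preliminaries}
Chernoff's bound gives $\Prb(N\kl(\overline w_e^{\,N},w_e^\star)>x)\leq2e^{-x}$. Integrating, $\E\exp(\frac N2\kl(\overline w_e^{\,N},w^\star_e))\leq3$. By independence and Markov's inequality, a given pair $(i,N)$ violates $\fK_t$ with probability at most $3^{d_i}e^{-3d_i/2-L}\leq e^{-L}$. Thus $\Prb(\neg\fK_t)\leq nte^{-L}$.

Assume $\fK_t$. Let $V^\circ\triangleq\{i:b_i\leq1/2\}$ and $\kl_e\triangleq\kl(\overline w_e,w_e^\star)$. We have $I^\circ\subset V^\circ$. Every node of $V^\circ\cap V_+$ has been observed, so $\sum_j\kl_{ij}\leq b_i$ for all $i\in V^\circ$.

For a constant $D\in[-1,1]$, the variational formula for relative entropy and the inequality $e^x\leq1+x+x^2$ on $[-1,1]$ give
\[D\delta_e\leq\kl_e+\log\Ec e^{D(W_e-w_e^\star)}\leq\kl_e+v_eD^2.\]
This has the following consequence, which we use in the next two appendices:
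\begin{equation}\label{eq:fenchel}
|X(A)|\leq b(A)+q(A)\qquad\text{for all }A\subset I\cap V^\circ.
\end{equation}

\subsection{Main proof of Proposition~\ref{prop:exp}}
\begin{proof}
Let $\gamma$ be the record of the truncated exploration, and write $e\in\gamma$ if it reveals $e$. If it halts early, then $g(I)=1/2$. Otherwise $\gamma$ determines $I$. So $g=g(I)$ is a function of $\gamma$, and
\begin{equation}\label{eq:trunc}
\sum_{e\in\gamma}\kl_e\leq b(I^\circ)\leq g\leq\tfrac12,\qquad\II{I^\circ\neq I}\leq2g.
\end{equation}
For $s\in[0,1]$, let $\bw^s\triangleq(1-s)\bw^\star+s\mw$. Let $P_s$ be the law of $\gamma$ under $\bw^s$, let $\Ec_s$ be the corresponding expectation, and let $G_s\triangleq\Ec_sg=G(S;\bw^s)$.

\medskip\noindent\emph{Change of measure.}
Let $h_e\triangleq1-\sqrt{w_e^\star w_e^s}-\sqrt{(1-w_e^\star)(1-w_e^s)}$. We have $h_e\leq\frac12\kl(w_e^s,w_e^\star)\leq\frac s2\kl_e$, the second step by convexity. By \eqref{eq:trunc}, $\sum_{e\in\gamma}h_e\leq sg/2\leq1/4$. Let $Q$ be the law of $\gamma$ when each edge $e$ leaving $V^\circ$ has weight $\sqrt{w_e^\star w_e^s}/(1-h_e)$. Then
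\[\sqrt{P_0(\gamma)P_s(\gamma)}=Q(\gamma)\prod_{e\in\gamma}(1-h_e)\geq Q(\gamma)(1-sg/2)\geq\tfrac34Q(\gamma).\]
Let $H^2\triangleq\sum_\gamma(\sqrt{P_0}-\sqrt{P_s})^2=2-2\sum_\gamma\sqrt{P_0P_s}$. The last display and Cauchy--Schwarz give
\[H^2\leq s\sum_\gamma Qg\leq\tfrac43s\sum_\gamma\sqrt{P_0P_s}\,g\leq\tfrac43s\sqrt{G_0G_s}.\]
For any function $\varphi\geq0$ of $\gamma$, the triangle inequality in $\ell_2$ gives
\begin{equation}\label{eq:triangle}
\big|\sqrt{\Ec_s\varphi}-\sqrt{\Ec_0\varphi}\big|\leq H\sqrt{\max\varphi}.
\end{equation}
Taking $\varphi=g$ yields $(\sqrt{G_s}-\sqrt{G_0})^2\leq\frac23\sqrt{G_0G_s}$. Solving this quadratic inequality, we obtain
\begin{equation}\label{eq:compare}
G_0/5\leq G_s\leq5G_0,\qquad\text{and hence}\qquad H^2\leq3sG_0.
\end{equation}
The case $s=1$ is the comparison of the two bonuses.

\medskip\noindent\emph{Derivatives.}
Let $\tilde f(\gamma)\in[0,1]$ be the mean of $|I|/n$ when the edges not revealed by $\gamma$ are drawn with weights $\bw^\star$. The function $\Phi(s)\triangleq\Ec_s\tilde f$ is a polynomial, and $\Phi(0)=\sigma(S;\bw^\star)/n$. Since $\tilde f=|I|/n$ when $I^\circ=I$, \eqref{eq:trunc} and \eqref{eq:compare} give
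\begin{equation}\label{eq:endpoint}
|\Phi(1)-\sigma(S;\mw)/n|\leq2G_1\leq10G_0.
\end{equation}
In the sums below we omit the edges with $\delta_e=0$. The other edges of $\gamma$ have $w_e^\star\in(0,1)$, because $\kl_e$ is finite. So $v_e^s\triangleq w_e^s(1-w_e^s)>0$ for $s<1$. Let $\xi_e\triangleq\delta_e(W_e-w_e^s)/v_e^s$ and $\Xi\triangleq\sum_{e\in\gamma}\xi_e$. As $P_s(\gamma)$ is a product of affine functions of $s$,
\[\Phi'(s)=\Ec_s[\tilde f\,\Xi],\qquad\Phi''(s)=\Ec_s\Big[\tilde f\Big(\Xi^2-\sum_{e\in\gamma}\xi_e^2\Big)\Big].\]
The $\xi_e$ are martingale increments under $P_s$. Under $P_0$ we have $\tilde f-\Phi(0)=\sum_{e\in\gamma}D_e(W_e-w^\star_e)$. Orthogonality of increments therefore gives $\Phi'(0)=\Ec_0\sum_{e\in\gamma}D_e\delta_e=\Ec X(I^\circ)$.

The variables $\Xi^2$ and $\sum_{e\in\gamma}\xi_e^2$ are nonnegative and have the same mean $\Ec_s\sum_{e\in\gamma}\delta_e^2/v_e^s$. Since $\tilde f\in[0,1]$, it follows that
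\[(1-s)|\Phi''(s)|\leq\Ec_s\varphi_s,\qquad\text{where}\quad\varphi_s\triangleq\sum_{e\in\gamma}\psi_e(s),\quad\psi_e(s)\triangleq\frac{(1-s)\delta_e^2}{v_e^s}.\]

\medskip\noindent\emph{Remainder.}
Taylor's formula for $x\mapsto\kl(x,w_e^\star)$ shows that $\int_0^1\psi_e(s)\,\mathrm ds=\kl_e$. Moreover, $\psi_e$ is nonincreasing, because
\[\frac{v_e^s}{1-s}=v_e^0+\frac{s}{1-s}v_e^1+s\delta_e^2.\]
Hence $s\psi_e(s)\leq\kl_e$, and $\varphi_s\leq1/(2s)$ by \eqref{eq:trunc}. By \eqref{eq:triangle} and \eqref{eq:compare}, for $s\in(0,1)$,
\[\Ec_s\varphi_s\leq2\Ec_0\varphi_s+H^2/s\leq2\Ec_0\varphi_s+3G_0.\]
Integrating over $s$,
\[|\Phi(1)-\Phi(0)-\Phi'(0)|\leq2\,\Ec_0\sum_{e\in\gamma}\kl_e+3G_0\leq5G_0.\]
Together with \eqref{eq:endpoint}, this proves the expansion.
\end{proof}

\section{Proof of Proposition~\ref{prop:one}}\label{app:one}
\begin{proof}
If $S\cap V_+=\emptyset$, no edge is revealed and there is nothing to prove. Assume otherwise.

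Fix a record of the full exploration. It fixes $I$ and all the $D_e$, which do not depend on the data. For a nonempty $A\subset I$ and $N\leq t$, put $x_A\triangleq y+|A|\log n$. By Bernstein's inequality, with probability at least $1-2e^{-x_A}$ over the data,
\begin{equation}\label{eq:bern}
\Big|\sum_{ij\in E,\ i\in A}D_{ij}\delta_{ij}^N\Big|\leq\sqrt{2q(A)x_A/N}+x_A/N.
\end{equation}
Call the record \emph{bad} if \eqref{eq:bern} fails for some $(A,N)$. Since $\sum_{A\neq\emptyset}n^{-|A|}\leq e-1$, each record is bad with probability at most $4te^{-y}$. By Fubini's theorem and Markov's inequality, $\Pc(\text{bad})\leq1/(n^2t)$ outside an event of probability at most $4n^2t^2e^{-y}$. Fix data with this property, for which $\fK_t$ also holds.

Write $\zeta(A)\triangleq1\wedge\sqrt{z_y(A)}$. As $|X(I^\circ)|\leq n^2$, the bad records contribute at most $1/t$ to $\Ec|X(I^\circ)|$. This is at most $\Ec\zeta(I)$, because some seed has $u_i\geq1/t$.

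Now take a record that is not bad, and a set $A\subset I^\circ$. Split $A\cap V_+$ into the classes $A_N$ on which $N_i=N$. The values $N$ are distinct powers of two, so the sum of $x_{A_N}/N$ over the nonempty classes is at most $2z_y(A)$. By \eqref{eq:bern} and Cauchy--Schwarz,
\[|X(A)|\leq2\sqrt{q(A)z_y(A)}+2z_y(A).\]
We use this when $z_y(A)\leq1$, and \eqref{eq:fenchel} with $b(A)\leq1/2$ otherwise. In both cases,
\begin{equation}\label{eq:block}
|X(A)|\leq3(1+q(A))\,\zeta(A).
\end{equation}

For $i\in I^\circ$, let $\zeta_i$ be the value of $\zeta$ on the set of nodes selected up to and including $i$. For an integer $r\geq0$, let $A^r\triangleq\{i\in I^\circ:2^{-r-1}<\zeta_i\leq2^{-r}\}$. Nodes with $\zeta_i=0$ have no outgoing edge, so $X(I^\circ)=\sum_rX(A^r)$. Each $A^r$ is predictable and satisfies $\zeta(A^r)\leq2^{-r}$. By \eqref{eq:block} and Proposition~\ref{prop:var}(a), the records that are not bad contribute at most
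\[3\sum_{r\geq0}2^{-r}\,\Ec\big[(1+q(A^r))\II{A^r\neq\emptyset}\big]\leq6\,\Ec\sum_{r\geq0}2^{-r}\II{A^r\neq\emptyset}\leq24\,\Ec\zeta(I).\]
The last step holds because $A^r\neq\emptyset$ implies $2^{-r}<2\zeta(I)$. Adding the two contributions gives the result.
\end{proof}

\section{Proof of Proposition~\ref{prop:uniform}}\label{app:uniform}

\begin{fact}[\citealp{klein}, Theorem 1.1]\label{fact:kr}
Let $Y_1,\dots,Y_r$ be independent, and let $Z=\max_{s}\sum_k s_k(Y_k)$. Here $s$ ranges over a finite family of $r$-tuples of functions with values in $[-1,1]$ and $\E s_k(Y_k)=0$. If each sum has variance at most $\nu$, then for $x>0$,
\[\Prb(Z\geq\E Z+x)\leq\exp\left(-\frac{x^2}{2(\nu+2\E Z)+3x}\right).\]
\end{fact}
By inverting this bound and rescaling, we see that if the summands lie in $[-\mu,\mu]$, then with probability at least $1-e^{-y}$,
\begin{equation}\label{eq:kr}
Z\leq2\E Z+\sqrt{2\nu y}+4\mu y.
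\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
Let $\partial_{ij}(S)$ be the derivative of $\sigma(S;\cdot)/n$ with respect to $w_{ij}$, at $\bw^\star$. Let $\mathcal P$ be the set of powers of two in $[1/(nt),1]$. Fix a nonempty $A\subset V_+$, a power of two $N\leq t$, and $p\in\mathcal P$. Define
\[\mathcal F\triangleq\Big\{S\subset V:\max_{i\in A}p_i(S;\bw^\star)\leq p\Big\},\qquad Z\triangleq\max_{S\in\mathcal F}\sum_{ij\in E,\ i\in A}\partial_{ij}(S)\delta_{ij}^N,\qquad a\triangleq\frac{|A|pL}{N}.\]
The family $\mathcal F$ is deterministic and contains $\emptyset$.

\medskip\noindent\emph{Entry sets.}
We first show that $\E Z\leq3(\sqrt a+a)$. For $k\in V$, define $Z_k$ like $Z$, with $p_k(S;\cdot)$ in place of $\sigma(S;\cdot)/n$. Since $Z\leq\frac1n\sum_kZ_k$, it suffices to bound $\E Z_k$ for a fixed $k$.

Let $\omega$ be the states of the edges whose tail is outside $A$, drawn with weights $\bw^\star$ independently of the data. Let $\bw^\omega$ be equal to $\omega$ on these edges and to $\bw^\star$ on the others. Let $I_\omega(S)$ be the set reached from $S$ along the open edges of $\omega$ only, and let $S_\omega\triangleq I_\omega(S)\cap A$ be the entry set. For $S\in\mathcal F$,
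\[\Ec_\omega|S_\omega|\leq\sum_{i\in A}p_i(S;\bw^\star)\leq|A|p.\]

If $k\in I_\omega(S)$, then $S$ reaches $k$ whatever the states of the edges with tail in $A$. If $k\notin I_\omega(S)$, then for any states of these edges, $S$ reaches $k$ if and only if $S_\omega$ does. Indeed, an open path from $S$ to $k$ must then visit $A$, and its first node in $A$ belongs to $S_\omega$. Conversely, $S$ reaches every node of $S_\omega$. For $S'\subset A$, put
\[\Gamma_\omega(S')\triangleq\sum_{ij\in E,\ i\in A}\frac{\partial p_k}{\partial w_{ij}}(S';\bw^\omega)\,\delta_{ij}^N.\]
Conditioning on $\omega$ and differentiating, we obtain
\begin{equation}\label{eq:entry}
\sum_{ij\in E,\ i\in A}\frac{\partial p_k}{\partial w_{ij}}(S;\bw^\star)\,\delta_{ij}^N=\Ec_\omega\big[\II{k\notin I_\omega(S)}\,\Gamma_\omega(S_\omega)\big].
\end{equation}

Apply Proposition~\ref{prop:var}(b) with weights $\bw^\omega$ and $f(I)=\II{k\in I}$. The coefficients of $\Gamma_\omega(S')$ lie in $[0,1]$, and the sum of their squares, weighted by $w^\star_{ij}(1-w^\star_{ij})$, is at most $1$. For $\theta\in(0,1]$ and fixed $\omega$ and $S'$, the inequality $e^x\leq1+x+x^2$ on $[-1,1]$ then gives $\E\exp(\theta N\Gamma_\omega(S'))\leq e^{\theta^2N}$. Hence the quantity
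\[\Psi_\omega\triangleq\sum_{\emptyset\neq S'\subset A}\exp\big(\theta N\Gamma_\omega(S')-\theta^2N-|S'|L\big),\]
which does not depend on $S$, satisfies $\E\Psi_\omega\leq\sum_{r\geq1}(ne^{-L})^r\leq2ne^{-L}\leq p$. Since $x\leq e^x$ and $\Gamma_\omega(\emptyset)=0$, we have for all $S'\subset A$ that
\[0\vee\Gamma_\omega(S')\leq\theta+\frac{|S'|L+\Psi_\omega}{\theta N}.\]
Inserting this in \eqref{eq:entry} gives $Z_k\leq\theta+(|A|pL+\Ec_\omega\Psi_\omega)/(\theta N)$, and so $\E Z_k\leq\theta+2a/\theta$. The choice $\theta=1\wedge\sqrt a$ proves the claim.

\medskip\noindent\emph{Union bound over groups.}
Each sum in the definition of $Z$ is a sum of independent centered terms, one for each sample of each edge with tail in $A$. By Proposition~\ref{prop:var}(b), these terms are bounded by $p/N$ in absolute value, and their total variance is at most $p/N$. So \eqref{eq:kr} with $y=|A|L$ gives
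\begin{equation}\label{eq:group}
Z\leq10(\sqrt a+a)
\end{equation}
with probability at least $1-e^{-|A|L}$. There are at most $t$ values of $N$ and $nt$ values of $p$, and $\sum_{A\neq\emptyset}e^{-|A|L}\leq2ne^{-L}$. Thus \eqref{eq:group} holds for all $(A,N,p)$ outside an event of probability at most $2n^2t^2e^{-L}$. Assume that it does, and that $\fK_t$ holds.

\medskip\noindent\emph{Summing the groups.}
Take any $S$. We may assume $S\cap V_+\neq\emptyset$, so that $\Ec u(I)\geq1/t$. Let $\hat p_i$ be the smallest element of $\mathcal P$ that is at least $p_i(S;\bw^\star)$. Then $\hat p_i\leq2p_i(S;\bw^\star)+2/(nt)$, and hence $\sum_i\hat p_iu_i\leq4\,\Ec u(I)$.

Partition $V^\circ\cap V_+$ according to the pair $(N_i,\hat p_i)$. There are at most $L^2$ groups, $S$ belongs to the family $\mathcal F$ of each group, and their values of $a$ sum to at most $4L\,\Ec u(I)$. By Proposition~\ref{prop:var}(b), \eqref{eq:group} and Cauchy--Schwarz,
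\[\Ec X(I\cap V^\circ)=\sum_{ij\in E,\ i\in V^\circ}\partial_{ij}(S)\delta_{ij}\leq20\sqrt{L^3\,\Ec u(I)}+40L\,\Ec u(I).\]
The last term is at most $20\,\Ec b(I)$. Finally, the set $A'\triangleq(I\cap V^\circ)\setminus I^\circ$ is predictable, and it is empty when $I^\circ=I$. By \eqref{eq:fenchel}, Proposition~\ref{prop:var}(a) and \eqref{eq:trunc},
\[\Ec|X(A')|\leq\Ec b(I)+2G(S;\bw^\star).\]
Since $X(I^\circ)=X(I\cap V^\circ)-X(A')$, the proof is complete.
\end{proof}

\section{Proof of Theorem~\ref{thm:log}}\label{app:log}

\subsection{Preliminaries}
Let $\mathfrak G_t$ be the event that all of the following hold at round $t$:
\begin{itemize}
\item $\fK_t$ and the conclusion of Proposition~\ref{prop:uniform};
\item the conclusion of Proposition~\ref{prop:one} for $S^\star$ with $y=L$, and for every $S\subset V$ with $y=L+n$;
\item $|\sqrt{\overline c_i}-\sqrt{c_i^\star}|\leq\sqrt{L/M_i}$ for all $i\in V\cup\{0\}$ with $M_i\geq1$;
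\item the oracle succeeds, if it is called.
\end{itemize}
The third item fails with probability at most $2(n+1)te^{-L}$, by Chernoff's bound for $[0,1]$-valued variables and the inequality $\kl(x,x')\geq(\sqrt x-\sqrt{x'})^2$. Altogether, $\Prb(\neg\mathfrak G_t)\lesssim t^{-2}$. Since $\Delta(S)\leq\lambda^\star(n+1)$, Fact~\ref{fact:gaps} gives
\begin{equation}\label{eq:reduction}
R_B^\alpha(\pi)\leq\E\sum_{t\leq\tau}\Delta(S_t)\,\II{\mathfrak G_t,\ \Delta(S_t)>0}+\cO(\lambda^\star n).
\end{equation}

\paragraph{Optimism.}
Assume $\mathfrak G_t$. Since $1\wedge\sqrt{z_L}\leq2g$, Propositions~\ref{prop:exp} and~\ref{prop:one} give
\[\sigma(S^\star)-\sigma(S^\star;\mw)\leq65\,n\,G(S^\star;\bw^\star)\leq325\,n\,G(S^\star;\mw).\]
So $U_t(S^\star)\geq\sigma(S^\star)\geq\lambda^\star c_t(S^\star)$. The guarantee of the oracle yields
\begin{equation}\label{eq:opt}
\alpha\lambda^\star c_t(S_t)\leq U_t(S_t)\leq164n.
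\end{equation}
This is also true when $c_{0,t}=0$, since then $c_t(S_t)=0$. In the other direction, Proposition~\ref{prop:exp} gives, for the cascade started at $S_t$,
\begin{equation}\label{eq:width}
U_t(S_t)-\sigma(S_t)\leq n\,\Ec X(I^\circ)+1640\,n\,G(S_t;\bw^\star).
\end{equation}

\paragraph{Costs.}
Define
\[J_t\triangleq\{i\in S_t\cup\{0\}:M_ic_i^\star>16L\},\qquad\rho_t\triangleq\lambda^\star\sum_{i\in(S_t\cup\{0\})\setminus J_t}c_i^\star.\]
An index $i$ with $c_i^\star>0$ contributes to $\rho_t$ in at most $16L_\tau/c_i^\star+1$ rounds $t\leq\tau$. Therefore
\begin{equation}\label{eq:rho}
\sum_{t\leq\tau}\rho_t\lesssim\lambda^\star nL_\tau.
\end{equation}
Under $\mathfrak G_t$, every $i\in J_t$ satisfies $\sqrt{c_{i,t}}\geq\sqrt{c_i^\star}-2\sqrt{L/M_i}\geq\sqrt{c_i^\star}/2$, and so $c_i^\star-c_{i,t}\leq4\sqrt{c_i^\star L/M_i}$. With \eqref{eq:opt}, we get
\begin{gather}
\alpha\lambda^\star\sum_{i\in J_t}c_i^\star\leq4U_t(S_t)\leq656n,\label{eq:mass}\\
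\Delta(S_t)\leq\rho_t+\sum_{i\in J_t}4\alpha\lambda^\star\sqrt{c_i^\star L/M_i}+U_t(S_t)-\sigma(S_t).\label{eq:round}
\end{gather}
By \eqref{eq:mass}, $J_t$ is empty if $S_t$ is. Put $\Delta_{0,\min}\triangleq\min_{i\in V}\Delta_{i,\min}$. In each round counted in \eqref{eq:reduction}, we then have
\begin{equation}\label{eq:gaps}
\Delta(S_t)\geq\Delta_{i,\min}\qquad\text{whenever }i\in J_t\text{ or }p_i(S_t;\bw^\star)>0.
\end{equation}

\paragraph{Counting.}
We will bound each term of \eqref{eq:reduction} by an expression $\Ec\phi_t(I)$, where $\phi_t\geq0$ is determined by the past and by $S_t$, and does not involve $\mathfrak G_t$. Given the past and $S_t$, the real cascade $I_t$ has the law of $I$. Hence
\begin{equation}\label{eq:count}
\E\sum_{t\leq\tau}\Ec\phi_t(I)=\E\sum_{t\leq\tau}\phi_t(I_t).
\end{equation}
In the $k$-th round with $i\in I_t$, we have $u_i\leq2/k$. Over the rounds with $i\in J_t$, the counter $M_i$ takes distinct positive values.

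\subsection{Main proof of Theorem~\ref{thm:log}}
\begin{proof}
Let $\beta_t\triangleq L_t+n+n\log n$, so that $z_{L+n}(I)\leq\beta_t\max_{i\in I}u_i$. Consider a round counted in \eqref{eq:reduction}, and write $\Delta=\Delta(S_t)$. Combine \eqref{eq:width}, \eqref{eq:round} and Proposition~\ref{prop:one} with $y=L+n$. For an absolute constant $\kappa$, we get
\[\Delta\leq\rho_t+\sum_{i\in J_t}4\alpha\lambda^\star\sqrt{c_i^\star L/M_i}+\Ec\Big[\max_{i\in I}\kappa n\sqrt{\beta_tu_i}\Big]+\Ec\Big[\sum_{i\in I}\kappa n(1\wedge b_i)\Big].\]

We discard the small terms, as in the reverse amortization of \citet{wangchen}. Write $[x]_\theta\triangleq x\,\II{x>\theta}$, so that $x\leq\theta+[x]_\theta$. For the three families of terms, use the thresholds $\alpha\lambda^\star c_i^\star\Delta/(3936n)$, $\Delta/6$ and $\Delta/(6n)$ respectively. Each family loses at most $\Delta/6$; for the first one, this is \eqref{eq:mass}. We then bound the maximum by a sum, and lower the thresholds using \eqref{eq:gaps}:
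\begin{align*}
\frac\Delta2\leq\rho_t&+\sum_{i\in J_t}\Big[4\alpha\lambda^\star\sqrt{c_i^\star L/M_i}\Big]_{\alpha\lambda^\star c_i^\star\Delta_{i,\min}/(3936n)}\\
&+\Ec\sum_{i\in I\cap V_+}\Big(\big[\kappa n\sqrt{\beta_tu_i}\big]_{\Delta_{i,\min}/6}+\big[\kappa n(1\wedge b_i)\big]_{\Delta_{i,\min}/(6n)}\Big).
\end{align*}
Sum over $t\leq\tau$, apply \eqref{eq:count}, and then replace $L_t$ and $\beta_t$ by $L_\tau$ and $\beta_\tau$. Comparison with integrals gives, for $x,\theta>0$,
\[\sum_{k\geq1}\big[x/\sqrt k\big]_\theta\leq\frac{2x^2}{\theta},\qquad\sum_{k\geq1}\big[1\wedge(x/k)\big]_\theta\leq x\big(1+\log(1\vee\theta^{-1})\big).\]
We apply these to each index separately.
\begin{itemize}
\item An index $i\in V\cup\{0\}$ contributes $\cO(\lambda^\star nL_\tau/\Delta_{i,\min})$ to the first family.
\item A node $i\in V_+$ contributes $\cO(n^2\beta_\tau/\Delta_{i,\min})$ to the second family.
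\item In the $k$-th round with $i\in I_t$, we have $b_i\leq6\beta_\tau/k$. So a node $i\in V_+$ contributes to the third family at most
\[6\kappa n\beta_\tau\Big(1+\log\Big(1\vee\frac{6\kappa n^2}{\Delta_{i,\min}}\Big)\Big)\lesssim n\beta_\tau\Big(\log n+\frac{n}{\Delta_{i,\min}}\Big).\]
\end{itemize}
Add \eqref{eq:rho}, and note that $1/\Delta_{0,\min}\leq\sum_{i\in V}1/\Delta_{i,\min}$. By Jensen's inequality and Fact~\ref{fact:gaps}, $\E\beta_\tau\lesssim\log T+n\log n$. The theorem now follows from \eqref{eq:reduction}.
\end{proof}

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}
\begin{proof}
Consider a round counted in \eqref{eq:reduction}, and write $\Delta=\Delta(S_t)$. Since $z_L(I)\leq2Lu(I)$, we have $G(S_t;\bw^\star)\leq\sqrt{2L\,\Ec u(I)}+\Ec b(I)$. By \eqref{eq:width} and Proposition~\ref{prop:uniform},
\[U_t(S_t)-\sigma(S_t)\lesssim n\sqrt{L^3\,\Ec u(I)}+n\,\Ec b(I).\]
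Bound the sum in \eqref{eq:round} by Cauchy--Schwarz and \eqref{eq:mass}. For an absolute constant $\kappa$, we obtain
\[\Delta\leq\rho_t+\kappa n\,\Ec b(I)+\kappa\sqrt{\Lambda},\qquad\Lambda\triangleq\lambda^\star nL\sum_{i\in J_t}\frac1{M_i}+n^2L^3\,\Ec u(I).\]
Next, $\kappa\sqrt\Lambda\leq(x+\Delta)/2+\kappa^2\Lambda/(2(x\vee\Delta))$. Rearranging and using \eqref{eq:gaps},
\[\Delta\lesssim x+\rho_t+\sum_{i\in J_t}\frac{\lambda^\star nL}{M_i(x\vee\Delta_{i,\min})}+\Ec\sum_{i\in I\cap V_+}u_i\left(n(d_i+L)+\frac{n^2L^3}{x\vee\Delta_{i,\min}}\right).\]
Sum over $t\leq\tau$ and apply \eqref{eq:count}. For each index, the sums of $1/M_i$ and of $u_i$ are at most $2(1+\log\tau)\lesssim L_\tau$. Also, $\sum_{i\in V_+}(d_i+L_\tau)\leq2|E|L_\tau$. With \eqref{eq:reduction} and \eqref{eq:rho}, this gives
\[R_B^\alpha(\pi)\lesssim\E\left[x\tau+L_\tau^4\sum_{i\in V}\frac{\lambda^\star n+n^2}{x\vee\Delta_{i,\min}}+n|E|L_\tau^2+\lambda^\star nL_\tau\right].\]
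The function $s\mapsto\log^4(e^3ns)$ is concave on $[1,\infty)$, and $\E\tau\leq T$. Hence $\E L_\tau^r\lesssim\ell^r$ for $r\in\{1,2,4\}$, which proves the first bound. The second follows by taking $x=n\ell^2\sqrt{(n+\lambda^\star)/T}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
Let $h\triangleq\lfloor n/3\rfloor$ and $K\triangleq n-2h$. Then $h\geq4\vee(n/4)$ and $K\geq n/3\geq4$. The graph contains two stars of $h$ nodes each, with edges of weight $1$ from the center to the leaves. The other $K$ nodes are called \emph{candidates}. Candidate $i$ has an edge of weight $1$ to the first center, and an edge of weight $\theta_i\in[1/2,9/16]$ to the second.

Candidate $i$ has spread $1+h+h\theta_i$. Let $\mu\geq1+3h/2$ be the largest of these spreads. Any other singleton has spread at most $h$. A set $S$ of size $s\geq2$ has spread at most $2h+s$, so
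\[(1+s)\mu/2-\sigma(S)\geq s(3h/4-1/2)-(5h/4-1/2)\geq s(h/8-1/4)\geq sh/16.\]
It follows that $\lambda^\star=\mu/2$, and that $\Delta(S)\geq c^\star(S)h/24$ unless $S$ is a single candidate.

Suppose that $\theta_j$ exceeds every other $\theta_i$ by at least $\eta$, where $0<\eta\leq1/16$. Then $\Delta(S)\geq c^\star(S)h\eta/2$ for all $S\neq\{j\}$, and $\lambda^\star\geq h\eta/2$. Let $B_j$ be the budget spent in the rounds $t<\tau$ with $S_t=\{j\}$. Let $T_i$ be the number of rounds $t<\tau$ with $i\in S_t$. Since the costs are deterministic, $F_B(\pi)=\E\sum_{t<\tau}(\lambda^\star c^\star(S_t)-\Delta(S_t))$. With $F_B^\star\geq\lambda^\star B-n$, we obtain
\begin{equation}\label{eq:low}
R^1_B(\pi)+n\geq\frac{h\eta}2\,\E[B-B_j],\qquad\text{where}\quad B-B_j\geq(B-2T_j)\vee\sum_{i\neq j}T_i.
\end{equation}
Note that $2T_i\leq B$ for all $i$, and that $\sum_iT_i\leq B$. A candidate is influenced only when it is a seed. By the chain rule, changing $\theta_j$ to $\theta_j'$ therefore changes the law of the observations before $\tau$ by a relative entropy of $\E[T_j]\,\kl(\theta_j,\theta_j')$. We also use $\kl(1/2,1/2+x)\leq4x^2$ for $0\leq x\leq1/16$.

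(a) When all the $\theta_i$ equal $1/2$, some candidate $j$ has $\E T_j\leq B/K\leq B/4$. Raise $\theta_j$ by $\eta\triangleq\sqrt{K/B}/16$. The relative entropy is at most $1/64$, so by Pinsker's inequality the total variation distance is at most $1/10$. Under the new weights, $\E[2T_j]\leq B/2+B/10$. By \eqref{eq:low},
\[R_B^1(\pi)+n\geq h\eta B/5=h\sqrt{KB}/80\geq n^{3/2}\sqrt B/600.\]

(b) Let $\eta\triangleq\Delta/h\leq1/32$. Take $\theta_1=1/2+\eta$, and $\theta_i=1/2$ for the other candidates. The smallest positive gap is then $\Delta$. For a candidate $j\neq1$, consider the alternative weights in which $\theta_j$ is raised to $1/2+2\eta$.

Fix $a\in(0,1)$. By \eqref{eq:low} and Markov's inequality, the event $\{T_j\geq B/4\}$ has probability $o(B^{a-1})$ under the original weights. Likewise, its complement has probability $o(B^{a-1})$ under the alternative. By the Bretagnolle--Huber inequality, the sum of these two probabilities is at least $\frac12\exp(-16\eta^2\E T_j)$, where the expectation is under the original weights. As $a$ is arbitrary, $\liminf_B\E T_j/\log B\geq1/(16\eta^2)$. Summing over $j\neq1$ in \eqref{eq:low}, and using $K-1\geq n/4$,
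\[\liminf_{B\to\infty}\frac{R_B^1(\pi)}{\log B}\geq\frac{(K-1)h^2}{32\Delta}\geq\frac{n^3}{2048\,\Delta}.\qedhere\]
\end{proof}

\end{document}
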